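# The Limits of Scheduling for Federated Learning in Fully Loaded Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of federated learning (FL) over a cellular uplink depends on how often an update is both scheduled and decoded. Yang, Liu, Quek and Poor approximated this probability for random, round robin and proportional fair scheduling in a Poisson network. This paper optimizes it over all policies that give users equal airtime, including centralized policies that know every channel. The network is fully loaded and noiseless, with constant transmit power, Rayleigh fading, path loss exponent $\alpha>2$, a fixed number of subchannels, and $G\to\infty$ users per subchannel.

The three classical policies lose almost every scheduled update once the decoding threshold satisfies $\theta\gg\log G$. It is shown that almost every scheduled update can be delivered up to a threshold of order $(\log G)^{\alpha/2}$, and that this order is optimal. For $\theta=G^{a+o(1)}$ with $0<a<(2\alpha-2)/(\alpha-2)$, the optimal success probability of a scheduled update is asymptotically $c_\alpha((\log G)^{\alpha/2}/\theta)^{1/(\alpha-1)}$, and $c_\alpha$ is identified.

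For $0<a<1$ and static users, the least number of rounds that any policy needs to reach a fixed expected relative error on a ridge regression task is also determined, with its constant. It is of order $G\theta^{2/(\alpha-2)}(\log G)^{-\alpha/(\alpha-2)}$, whereas the classical policies need $\exp(\Omega(\theta^{2/\alpha}))$ rounds. A busy-tone rule without a central controller approaches these limits.

## I. Introduction

In wireless federated learning (FL), an access point (AP) trains a model from updates sent by its user equipments (UEs). An update is useful only if its sender obtains a subchannel and the packet survives the interference from other cells. Yang *et al.* [1] combined these two requirements into the *update success probability* $\mathcal U$ and expressed their convergence estimate through it. They compared random scheduling (RS), round robin (RR) and proportional fair (PF) scheduling in a Poisson network, and found PF preferable at high decoding thresholds.

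This comparison leaves open how large $\mathcal U$ can be. PF uses its choice of UE to strengthen the desired signal. The same choice could weaken the interference caused at other APs, and all cells could choose jointly. In a large network, however, one choice affects infinitely many receivers.

Related research follows two directions. The first uses stochastic geometry. It includes further analyses of FL in large networks [2], [3], approximations of the uplink interference field [4], [5], the $\theta^{-2/\alpha}$ tail of the signal-to-interference ratio (SIR) [6], and multiuser diversity under heavy-tailed fading [7]. These works do not select the interferers according to the interference they cause.

The second direction studies opportunistic scheduling in a fixed number of cells. For the downlink with equal path losses and fixed noise, Gesbert and Kountouris [8] showed that the signal-to-interference-plus-noise ratio grows like the logarithm of the number of users; see also [9]. Closest to our construction are the uplink schemes of Jung, Park and Shin [10], [11], which select UEs that generate little interference. The number of users they require grows exponentially with the number of cells, so their guarantees do not cover an infinite network. To our knowledge, matching bounds over all coordinated schedulers have not been obtained for a Poisson network.

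### A. Approach and Summary of Contributions

Our converse treats the choice among $K$ UEs as a budget of about $\log K$ nats per cell. Holding the interference at an AP below a small level $J$ costs a constant times $J^{-2/(\alpha-2)}$ nats. Our construction spends this budget with asymptotically no waste. It combines three known ideas: busy tones [12], interference prices [13], and the principle that about $e^{d}$ samples suffice to imitate a law at relative entropy $d$ [14]. We use the exact Poisson–Voronoi geometry throughout.

For the fully loaded, noiseless, constant-power model of Section II, with $G\to\infty$ UEs per subchannel, our contributions are as follows.

- The largest threshold at which a fair policy delivers almost all scheduled updates is of order $(\log G)^{\alpha/2}$ (Theorem 1). For RS, RR and PF it is $O(\log G)$.
- For $\theta=G^{a+o(1)}$, we find the optimal $\mathcal U$ among fair policies, with its constant when $0<a<(2\alpha-2)/(\alpha-2)$ and up to a factor $G^{o(1)}$ for all remaining $a>0$ (Theorem 2). In the first range, the exponent $1/(\alpha-1)$ replaces the usual $2/\alpha$.
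- For $0<a<1$, we find the optimal number of rounds for a ridge regression task, with its constant, over all policies and learning protocols (Theorem 3). It is polynomial in $\theta$, whereas RS, RR and PF need $\exp(\Omega(\theta^{2/\alpha}))$ rounds. For $a>1$, every policy needs superpolynomially many rounds.

Section II gives the model, Section III the scheduling rule, and Section IV the results. Section V concludes, and most proofs are in the Appendix.

## II. System Model

### A. Network Structure and Propagation Channel

We use the network of [1] without noise. Since noise can only prevent decoding, our impossibility results remain valid with it.

The APs form a Poisson point process $\Phi$ in the plane, whose intensity is one after rescaling. The Voronoi cell $V_x$ of AP $x$ contains $K$ UEs, placed independently and uniformly. Locations do not change over time. There are $N$ subchannels, and $G=K/N\ge2$ is an integer. Limits are taken as $G\to\infty$ with $N$ and $\alpha>2$ fixed, and we write $L=\log G$.

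In every round, every AP assigns its $N$ subchannels to $N$ distinct UEs, which transmit at unit power. The power received at distance $d$ is $hd^{-\alpha}$. The gains $h$ are unit-mean exponentials, independent over UE–AP pairs and rounds. A gain is *direct* if the UE belongs to that AP, and *cross* otherwise. A packet is decoded if its SIR exceeds $\theta$.

We write $\mathbb P$ and $\mathbb E$ for the Palm law, under which a typical AP is added at the origin $o$. Let $\mathcal B_r$ be the disk of radius $r$ about $o$. We use two standard facts [16].

- *Mass transport.* If $f(x,y)\ge0$ is a translation-invariant function of two APs and the stationary marked network, then $\mathbb E\sum_x f(x,o)=\mathbb E\sum_y f(o,y)$.
- *Ergodic theorem.* For bounded measurable $f$, almost surely $(\pi r^2)^{-1}\sum_{y\in\Phi\cap\mathcal B_r}f(V_y-y)\to\mathbb Ef(V_o)$. This also holds under $\mathbb P$, because adding $o$ alters finitely many cells.

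Let $D_k$ be the distance from $o$ to its $k$-th UE, and let $D$ be this distance for a uniformly random index. Put
$$F(r)=\mathbb P(D\le r),\qquad \nu=\mathbb E|V_o|^{-1}.$$
The function $F$ is continuous and strictly increasing. The letters $c,C$ denote positive constants that do not depend on $G$ or $\theta$.

### B. Federated Learning

We consider one instance of the regularized problem in [1]. UE $k$ holds the sample $(\mathbf e_k,y_k)$, where $\mathbf e_k\in\mathbb R^K$ is a coordinate vector and the labels are independent uniform signs. The AP minimizes
$$P(\mathbf w)=\frac1{2K}\sum_{k=1}^K(w_k-y_k)^2+\frac1{2K}\|\mathbf w\|^2.$$
The *relative gap* of $\mathbf w$ is
$$\frac{P(\mathbf w)-\min P}{P(\mathbf 0)-\min P}=\frac1K\sum_k(2w_k-y_k)^2.$$

A packet may be any function of its sender's data and the AP's earlier broadcasts. The broadcasts, the schedule and the output may depend on the data only through decoded packets.

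Call a UE *heard* once one of its packets has been decoded. If UE $k$ is unheard, flipping $y_k$ changes neither this fact nor the output. Hence the expected relative gap is at least the expected fraction of unheard UEs. Equality holds if UEs send their local solutions $y_k/2$ and the AP sets the remaining coordinates to zero.

### C. Scheduling Policies

A *policy* is any measurable assignment rule that commutes with translations of the plane. It may use all locations, all gains of all rounds, independent identically distributed marks at the APs, and a common random seed. The labels above count as such marks.

- A policy is *fair* if, given all locations, each UE is scheduled with probability $1/G$ in each round.
- A policy is *cross-blind* if it does not use cross gains.

RS, RR with a uniform initial phase, and PF are fair and cross-blind. As in the analysis of [1], PF here selects the $N$ largest direct gains.

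In a given round, let $R$, $h$ and $I$ be the link length, direct gain and interference at $o$ on a uniformly random subchannel. The probability $\mathcal U$ that a typical UE is scheduled and decoded satisfies
$$G\,\mathcal U=\mathbb P(h>\theta R^\alpha I).$$
Under a fair policy, $R$ has distribution function $F$.

Let $\mathcal U^*$ be the supremum of $\mathcal U$ over fair policies. For $\varepsilon\in(0,1)$, let $T^*(\varepsilon)$ be the least number of rounds in which some policy, fair or not, and some learning protocol reach expected relative gap at most $\varepsilon$. Equivalently, it is the least number of rounds in which a typical UE can be heard with probability at least $1-\varepsilon$.

## III. Busy-Tone Scheduling

### A. Tolerances and Prices

Define
$$\delta=\frac2\alpha,\quad q=\frac{2}{\alpha-2},\quad p=\alpha q=2+2q,\quad b=\frac{\pi^2}{\sin\pi\delta},\quad \chi=(1-\delta)\delta^qb^{1+q}.$$
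Then $(1-\delta)(1+q)=1$, and
$$\int_{\mathbb R^2}\log(1+s|z|^{-\alpha})\,dz=bs^\delta,\qquad\int_{\mathbb R^2}\frac{s\,dz}{s+|z|^\alpha}=\delta bs^\delta.\tag{1}$$
To an interference tolerance $J$ we attach the *price* $s=(\delta b/J)^{1+q}$, which satisfies
$$sJ=\delta bs^\delta,\qquad(1-\delta)bs^\delta=\chi J^{-q}.\tag{2}$$

### B. The Scheduling Rule

Each cell is divided into $N$ fixed groups of $G$ UEs, one for each subchannel. The following rule runs separately on each subchannel.

> **Algorithm 1: Busy-tone scheduling, one round**
>
> **Parameters:** $\eta\in(0,1/3)$, a budget $B\ge2$, and $J_0>0$. Put
> $$\psi(t)=\log(1+t)-\frac{(1-\eta)t}{1+t},\qquad\beta=(1-\eta)e^{-B-\eta^{-2}}.$$
>
> 1. Each AP $x$ chooses a nonempty *pool* of UEs and a level $v_x\in[0,1]$. It uses only its own cell, the positions and present and past direct gains of its UEs, and private randomness. Its tolerance is $J_x=J_0v_x^{-\alpha}$, with price $s_x$. It is a *target* if $v_x>0$. Otherwise $J_x=\infty$ and $s_x=0$.
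> 2. A pool member at $z\in V_x$, with cross gains $(h_y)_{y\ne x}$, puts $g_y=s_y|z-y|^{-\alpha}$. It takes the largest $u\in(0,1]$ with $\sum_y\psi(ug_y)\le B$ and computes
> $$Z=u\sum_yg_yh_y,\qquad\mu=\sum_y\frac{ug_y}{1+ug_y},\qquad Z_0=(1-\eta)\mu-\eta^{-2}.$$
> It *volunteers* with probability $\beta\min(1,e^{Z_0-Z})/\mathbb E_h\min(1,e^{Z_0-Z})$, where $\mathbb E_h$ averages over its cross gains.
> 3. The AP schedules a uniformly random volunteer. If there is none, the cell is *loud* and the AP schedules a uniformly random pool member.

The function $\psi$ is increasing, and $0\le\psi(t)\le\log(1+t)$. The sums converge because prices are bounded and $\alpha>2$.

**Lemma 1.** *Condition on the locations and on Step 1. The probability in Step 2 is at most one, and pool members volunteer independently with probability $\beta$. Given that a UE volunteers,*
$$\mathbb Eh_y^j\le\frac{j!}{(1-\eta)(1+ug_y)^j},\qquad j=1,2.$$
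*Given that it does not, $\mathbb Eh_y\le2$.*

*Proof.* Let $Q$ have density $e^{-Z}\prod_y(1+ug_y)$ with respect to the law of the cross gains. Under $Q$, the $h_y$ are independent exponentials with means $1/(1+ug_y)$. Thus $Z$ has mean $\mu$ and variance at most $\mu$, and
$$Q(Z<Z_0)\le\frac{\mu}{(\eta\mu+\eta^{-2})^2}\le\eta.$$
It follows that
$$\mathbb E_h\min(1,e^{Z_0-Z})=e^{-\sum_y\psi(ug_y)-\eta^{-2}}\,\mathbb E_Q\min(e^{Z-Z_0},1)\ge\beta.$$
Different UEs use independent gains, which proves the first assertion. The gains of a volunteer have $Q$-density proportional to $\min(e^{Z-Z_0},1)$, and this density is at most $1/(1-\eta)$. The gains of a non-volunteer have density at most $1/(1-\beta)\le2$ with respect to their original law. ∎

**Remark 1.** The scheduled UE is uniform in its pool, so fairness depends only on Step 1. A pool of size $n$ gives a loud cell with probability $(1-\beta)^n$. For fixed $\eta$, this is at most $e^{-cL^2}$ when $n\ge L^2e^B$.

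**Remark 2.** If AP $y$ emits a tone of power $s_y$ over a reciprocal channel, then $g_y$ and $g_yh_y$ are its mean and instantaneous powers at the UE. A UE needs no other information about the other cells.

## IV. Performance Analysis

### A. Preliminaries

Let $\underline d_x$ and $\bar d_x$ be the least and greatest distances from $o$ to a point of $V_x$. Let $\bar d_{(n)}$ be the $n$-th smallest of the $\bar d_x$, $x\ne o$. Define
$$\Lambda(s)=\sum_{x\ne o}\log(1+s\bar d_x^{-\alpha}),\qquad\Xi(s)=\sum_{x\ne o}\frac{s}{s+\underline d_x^{\alpha}}.$$

**Lemma 2.** *For each $\eta\in(0,1)$ there is an integrable function $\Delta\ge0$ of $\Phi$ such that, for all $s>0$,*
$$\Lambda(s)\ge(1-\eta)bs^\delta-\Delta,\qquad\Xi(s)\le(1+\eta)\delta bs^\delta+\Delta.$$
*Moreover, $\nu$, all moments of $D$, and $\mathbb E[\bar d_{(n)}^2/|V_o|]$ are finite.*

*Proof.* See Appendix A. ∎

Put $M(r)=\mathbb E[D^p;D\le r]$. By dominated convergence, as $r\to0$,
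$$F(r)\sim\pi\nu r^2,\qquad M(r)\sim\frac{\pi\nu r^{p+2}}{2+q}.\tag{3}$$

The next lemma bounds what any amount of coordination can achieve.

**Lemma 3.** *Uniformly over policies, rounds, thresholds and measurable functions $J:(0,\infty)\to(0,\infty)$,*
$$\chi\,\mathbb E[J(R)^{-q};\,I\le J(R)]\le(1+o(1))L,\tag{4}$$
$$b\theta^\delta\,\mathbb E[R^2;\,h>\theta R^\alpha I]\le(1+o(1))L.\tag{5}$$

*Proof.* See Appendix B. ∎

Algorithm 1 meets its tolerances under a condition, (A2) below, that mirrors (4).

**Lemma 4.** *Fix $\eta$ and consider instances of Algorithm 1 indexed by $G$, with $B\asymp L$. Let $\omega=\omega(G)\in(0,1]$. Let $m(V,\cdot)$ be a kernel of measures on $(0,1]$, of mass at most one and not depending on $G$. Suppose that:*

- *(A1) $\mathbb P(v_x\in dv\mid\Phi)\le\omega\,m(V_x-x,dv)$ on $(0,1]$, and $\omega J_0^{-q}\asymp L$;*
- *(A2) $\limsup\,(1+q\eta)\chi\,\omega J_0^{-q}B^{-1}\,\mathbb E\int v^p\,m(V_o,dv)<1$;*
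- *(A3) $L^{\alpha-2}=o(J_0e^B)$;*
- *(A4) $\mathbb P(x\text{ is loud}\mid\Phi)\le\omega_1$ for a deterministic $\omega_1=o(J_0^\delta)$.*

*Then $\mathbb P(I>(1+5\eta)J_o)=o(\omega)$.*

*Proof.* See Appendix C. ∎

### B. Analysis

We begin with bounds that hold for every $G$ and $\theta$.

**Proposition 1.**

*(a) Every fair cross-blind policy has $G\mathcal U\le C(L/\theta)^\delta$.*

*(b) For every integer $n\ge1$, $G\mathcal U^*\le C_nG^{1/n}(K/\theta)^\delta$.*

*(c) Fix $\varepsilon\in(0,1)$. A cross-blind policy needs at least $c\exp(c\theta^\delta)$ rounds to reach expected relative gap $\varepsilon$. Moreover, $T^*(\varepsilon)\ge c\exp(c(\theta/K)^\delta)$.*

*Proof.* See Appendix D. ∎

By (a), PF loses almost all scheduled updates when $\theta\gg L$. The best policy tolerates a higher power of $L$.

**Theorem 1.** *Let $\theta=(\tau L)^{\alpha/2}$ with $\tau>0$ fixed. If $\tau b(\mathbb ED^p)^{1-\delta}<1$, then $G\mathcal U^*\to1$. If $\tau b\,\mathbb ED^2>1$, then $\limsup G\mathcal U^*<1$.*

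*Proof.* See Appendix E. ∎

**Remark 3.** An $n$-antenna minimum mean-square error receiver in a uniform field of interferers has SIR of order $n^{\alpha/2}$ [15]. In this sense, a fair choice among $G$ UEs is worth order $\log G$ receive antennas.

At polynomial thresholds only a small fraction of the cells can succeed. Here our upper and lower bounds agree in their constants over a wide range.

**Theorem 2.** *Let $\log\theta/\log G\to a\in(0,\infty)$. If $a<2+q$, then*
$$G\,\mathcal U^*\sim c_\alpha\left(\frac{(\log G)^{\alpha/2}}{\theta}\right)^{\frac1{\alpha-1}},\qquad c_\alpha=\left(\frac{(2+q)(\pi\nu)^{1+q}}{\chi}\right)^{\frac1{2+q}}.\tag{6}$$
*If $a\ge2+q$, then $G\,\mathcal U^*=(G/\theta)^{2/\alpha}G^{o(1)}$.*

*Proof.* See Appendix F. ∎

**Remark 4.** Under RS, $G\mathcal U\ge c\theta^{-\delta}$ for $\theta\ge1$. Indeed, for some $C$ the event $\{\mathcal B_{1/C}\subset V_o,\ |V_o|\le C,\ I\le C^\alpha\}$ has positive probability, independent of $G$. On it, $h>1$ and $R<\theta^{-1/\alpha}/C$ suffice.

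Hence PF improves $\mathcal U$ over RS by at most $O(L^{2/\alpha})$, and no fair policy improves it by more than $G^{2/\alpha+o(1)}$. The high-threshold approximations of [1, Section IV-B] imply a factor $K-N+1$. For large $G$, no fair policy attains that factor in the noiseless model.

The policies that approach (6) deliver mainly the updates of UEs near their APs. Learning also requires the distant UEs, which leads to a different exponent.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and let $F(r_\varepsilon)=1-\varepsilon$. If $\log\theta/\log G\to a\in(0,1)$, then*
$$T^*(\varepsilon)\sim\frac{\chi\,M(r_\varepsilon)}{(1+aq)^q}\cdot\frac{G\,\theta^{2/(\alpha-2)}}{(\log G)^{\alpha/(\alpha-2)}}.\tag{7}$$

*Proof.* See Appendix G. ∎

**Remark 5.** The lower bound in (7) allows central control and knowledge of future gains, while the upper bound uses neither. By Proposition 1(c), $T^*(\varepsilon)$ is superpolynomial when $a>1$. Thus the range of Theorem 3 cannot be extended beyond $a=1$.

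### C. A Special Case

For $\alpha=4$ we have $q=1$ and $\chi=\pi^4/4$. With $\theta=G^{a+o(1)}$, the results read as follows.

| Quantity | RS, RR, PF | Optimum |
|---|---|---|
| Largest $\theta$ with $G\mathcal U\to1$ | $O(L)$ | $\Theta(L^2)$ |
| $G\mathcal U$, for $0<a<3$ | $O((L/\theta)^{1/2})$ | $\sim(12\nu^2L^2/(\pi^2\theta))^{1/3}$ |
| $G\mathcal U$, for $a\ge3$ | $O((L/\theta)^{1/2})$ | $(G/\theta)^{1/2}G^{o(1)}$ |
| Rounds, for $0<a<1$ | $\exp(\Omega(\sqrt\theta))$ | $\sim\pi^4M(r_\varepsilon)G\theta/(4(1+a)L^2)$ |

## V. Conclusion

In a fully loaded, noiseless Poisson network with many UEs, PF is far from optimal at high thresholds. Most cells should use their choice of UE to protect other receivers. For the ridge regression task at thresholds $G^{a}$ with $0<a<1$, this reduces the training time from at least stretched exponential to polynomial, and central control gives no further first-order gain.

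The two constants in Theorem 1 do not coincide, and Theorem 3 does not cover $a=1$. The theorems are asymptotic and do not charge for the busy tones. Idle subchannels, power control and rate adaptation lie outside the model, and our bounds do not limit their benefit.

## Appendix

### A. Proof of Lemma 2

Fix a small $\xi>0$. Let $E_r$ be the event that:

- every point of $\mathcal B_r$ has an AP at distance less than $\xi r$;
- $\mathcal B_{(1-\xi)r}$ contains at least $(1-\xi)^3\pi r^2$ APs other than $o$;
- $\mathcal B_{(1+\xi)r}$ contains at most $(1+\xi)^3\pi r^2$ APs other than $o$.

Cover $\mathcal B_r$ by $O(\xi^{-2})$ squares of side $\xi r/2$. Void probabilities and the Poisson Chernoff bound give $\mathbb P(E_r^c)\le Ce^{-cr^2}$.

On $E_r$, a cell that meets $\mathcal B_r$ has its AP in $\mathcal B_{(1+\xi)r}$. A cell with its AP in $\mathcal B_{(1-\xi)r}$ misses the boundary of $\mathcal B_r$, so by convexity it lies in $\mathcal B_r$. In particular, $D$ and $\bar d_{(n)}$ have all moments.

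Let $r_0$ be the least radius $(1+\xi)^j$, $j\ge0$, such that $E_r$ holds at it and at all larger radii of this form. Then $\mathbb Er_0^2<\infty$. For all $r>0$,
$$\#\{x\ne o:\bar d_x\le r\}\ge(1-\xi)^5\pi r^2\,\mathbf 1\{r\ge r_0\},$$
$$\#\{x\ne o:\underline d_x\le r\}\le(1+\xi)^5\pi(r^2+r_0^2).$$
For smooth $f$ decreasing to zero, $\sum_xf(d_x)=\int_0^\infty\#\{x:d_x\le r\}(-f'(r))\,dr$. With (1), this gives
$$\Xi(s)\le(1+\xi)^5(\delta bs^\delta+\pi r_0^2),\qquad\Lambda(s)\ge(1-\xi)^5\int_{|z|>r_0}\log(1+s|z|^{-\alpha})\,dz.$$
For small $\xi$, the last expression is at least $(1-\eta)bs^\delta$ whenever $r_0\le\xi s^{1/\alpha}$. Otherwise $s^\delta\le r_0^2/\xi^2$. So $\Delta=Cr_0^2$ works.

Finally, let $d_2$ be the distance from $o$ to the second nearest other AP. The cell $V_o$ contains a half-disk of radius $d_2/2$, and $\pi d_2^2$ has the Gamma$(2,1)$ law. Hence $\mathbb E|V_o|^{-3/2}<\infty$. Hölder's inequality gives the remaining claims. ∎

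### B. Proof of Lemma 3

Fix a round and a subchannel, and let $s(r)$ be the price of $J(r)$. We first work under the stationary law. Let $W$ be a square and $W'$ its $\ell$-neighbourhood. For an AP $y\in W$, let $\Lambda_y^\ell$ and $I_y^\ell$ be the analogues of $\Lambda$ and $I$ at $y$, restricted to cells whose APs are within distance $\ell$ of $y$.

For a choice $\sigma$ of one UE at each AP in $W'$, let $\phi_y(\sigma)$ be one of the following two expressions, the same one for all $y$:
$$\exp\big(\Lambda_y^\ell(s(R_y))-s(R_y)I_y^\ell\big),\qquad e^{\Lambda_y^\ell(\theta R_y^\alpha)}\,\mathbf 1\{h_y>\theta R_y^\alpha I_y^\ell\}.$$
Condition on the locations and fix $\sigma$. The $\phi_y(\sigma)$ are independent, since they involve gains into different APs. Each has mean at most one, since the conditional mean of $e^{-sI_y^\ell}$ is at most $e^{-\Lambda_y^\ell(s)}$. Therefore
$$\sum_\sigma\prod_{y\in\Phi\cap W}(1+\phi_y(\sigma))$$
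has conditional mean at most $K^{\Phi(W')}2^{\Phi(W)}$.

The choice made by the policy is one term of this sum, whatever information the policy uses. Jensen's inequality and the definition of the Palm law give
$$|W|\,\mathbb E\log(1+\phi_o)\le|W'|\log K+|W|\log2.$$
Let $W$ grow. Then use $I^\ell\le I$ and let $\ell\to\infty$ by monotone convergence. We obtain
$$\mathbb E\big(\Lambda(s(R))-s(R)I\big)^+\le\log2K,\qquad\mathbb E[\Lambda(\theta R^\alpha);\,h>\theta R^\alpha I]\le\log2K.$$

On $\{I\le J(R)\}$, Lemma 2 and (2) give
$$\Lambda(s(R))-s(R)I\ge(1-(1+q)\eta)\chi J(R)^{-q}-\Delta.$$
Also $\Lambda(\theta R^\alpha)\ge(1-\eta)b\theta^\delta R^2-\Delta$. Since $\log2K+\mathbb E\Delta\sim L$ for each fixed $\eta$, and $\eta$ is arbitrary, (4) and (5) follow. ∎

### C. Proof of Lemma 4

Let $\rho^\alpha$ be the price of $J_0$. Then $s_x=\rho^\alpha v_x^{\alpha(1+q)}$. By (2) and (A1),
$$\omega\rho^2\asymp L,\qquad\rho^{\alpha-2}\asymp1/J_0,\qquad\rho\to\infty.$$

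Given $\Phi$, the APs are targets independently, with probabilities at most $\omega$. By adding further APs independently, we embed the targets in an independent $\omega$-thinning $\Psi$ of the APs. Thus $\Psi'=\Psi\setminus\{o\}$ is Poisson with intensity $\omega$.

For $z\in V_x$ and any other AP $y$, we have $|z-y|\ge|x-y|/2$. So every UE of $o$ has $g_y\le\bar g_y:=(2\rho/|y|)^\alpha$. Let $u_x$ and $g_{xy}$ denote the values of $u$ and $g_y$ for the UE scheduled by $x$.

**Step 1: $\mathbb P(u_o<1)\to0$.** Fix a small $\xi>0$ and let $\mathcal A=\{\xi\rho\le|y|\le\rho/\xi\}$. With probability tending to one, $V_o\subset\mathcal B_{\xi^2\rho}$. Then every UE of $o$ has $\sum_y\psi(g_y)\le W_1+W_2$, where
$$W_1=\sum_{y\in\Phi\cap\mathcal A}\psi\big(s_y((1-\xi)|y|)^{-\alpha}\big),\qquad W_2=\sum_{y\in\Psi'\setminus\mathcal A}\log(1+\bar g_y).$$
By Campbell's formula, $\mathbb EW_2=\omega\rho^2e(\xi)$, where $e(\xi)\to0$ as $\xi\to0$.

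Given $\Phi$, the terms of $W_1$ are bounded and independent, and each is nonzero with probability at most $\omega$. Hence $\mathbb E\operatorname{Var}(W_1\mid\Phi)=O(L)$.

To bound the conditional mean, apply (A1) and cut $\mathcal A$ into a fixed number of annuli whose radii have ratio at most $1/(1-\xi)$. In each annulus, replace $|y|$ by the inner radius and use the ergodic theorem. By (1), $\int\psi(s|z|^{-\alpha})dz=(1+q\eta)(1-\delta)bs^\delta$. Therefore, almost surely,
$$\limsup\frac{\mathbb E[W_1\mid\Phi]}{\omega\rho^2}\le\frac{(1+q\eta)(1-\delta)b}{(1-\xi)^4}\,\mathbb E\int v^p\,m(V_o,dv).$$
Since $(1-\delta)b\rho^2=\chi J_0^{-q}$, (A2) provides $\zeta>0$ such that, for every small $\xi$, $W_1\le(1-\zeta)B$ with probability tending to one. Markov's inequality for $W_2$ gives $\limsup\mathbb P(u_o<1)\le Ce(\xi)/\zeta$. Now let $\xi\to0$.

**Step 2: leakage from cells with $u_x<1$.** Call a target *isolated* if there is no other AP within distance $1/L$ and no other point of $\Psi$ within distance $2\rho/L$. The probability that $o$ is a non-isolated target is at most
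$$\omega\big(\pi/L^2+4\pi\omega\rho^2/L^2\big)=o(\omega).$$
For $x\ne y$, put
$$f(x,y)=\mathbf 1\{u_x<1,\ y\text{ is an isolated target}\}\min(g_{xy},1/u_x).$$
We claim that
$$\mathbb E\sum_{x\ne o}f(x,o)=\mathbb E\sum_{y\ne o}f(o,y)=o(L).\tag{8}$$
The first equality is mass transport. For the second, the Poisson generating functional gives
$$\mathbb E\prod_{y\in\Psi'}(1+u_*\bar g_y)^{\delta/2}=\exp(C\omega\rho^2u_*^\delta).$$
So for a small constant $u_*\in(0,1)$, the event $\mathcal E=\{\sum_{y\in\Psi'}\log(1+u_*\bar g_y)\le B\}$ satisfies $\mathbb P(\mathcal E^c)\le e^{-cL}$.

On $\mathcal E$ we have $u_o\ge u_*$, and hence
$$\sum_yf(o,y)\le\mathbf 1\{u_o<1\}\sum_{y\in\Psi'}\min(\bar g_y,1/u_*).$$
The last sum has second moment $O(L^2)$. By Cauchy–Schwarz and Step 1, the contribution of $\mathcal E$ to (8) is $o(L)$.

On $\mathcal E^c$, the targets outside $\mathcal B_{\rho/L}$ contribute at most
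$$S=\sum_{y\in\Psi',\,|y|>\rho/L}\bar g_y,\qquad\text{where }\mathbb ES^2=O(L^{2\alpha}).$$
If an isolated target $y\ne o$ lies in $\mathcal B_{\rho/L}$, it is the only point of $\Psi'$ there, and $|y|\ge1/L$. In that case $1/u_o\le1+S+e^{2-B}\bar g_y$. Indeed, at the reciprocal of this number, the sum in Step 2 of the algorithm is at most $1+\log(1+e^{B-2})\le B$.

The contribution of $\mathcal E^c$ is therefore at most
$$\mathbb E[1+2S;\mathcal E^c]+e^{2-B}\omega\int_{|z|\ge1/L}\Big(\frac{2\rho}{|z|}\Big)^\alpha dz=o(1)+O\Big(\frac{L^{\alpha-1}}{J_0e^B}\Big).$$
This is $o(L)$ by (A3), which proves (8).

**Step 3: interference at a target.** Write $I=I_1+I_2+I_3$. The three parts come from non-loud cells with $u_x=1$, non-loud cells with $u_x<1$, and loud cells, respectively.

Let $\mathcal F$ record the locations, pools, levels, $\Psi$, volunteers and scheduled UEs. Given $\mathcal F$, the cross gains of different UEs are independent and obey Lemma 1. Fix $v_*>0$. On $\{v_o\ge v_*\}$ we have $s_oJ_o=\delta bs_o^\delta\asymp\rho^2$.

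*The term $I_1$.* Given $\mathcal F$, the variable $s_oI_1$ has mean at most $\Xi(s_o)/(1-\eta)$ and variance at most twice this bound. By Lemma 2, $\Xi(s_o)\le(1+\eta)s_oJ_o+\Delta$. Also $\mathbb P(v_o>0,\Delta>\rho)\le\omega\mathbb P(\Delta>\rho)=o(\omega)$. Since $(1+\eta)/(1-\eta)<1+3\eta$, Chebyshev's inequality gives
$$\mathbb P(v_o\ge v_*,\ I_1>(1+3\eta)J_o)=o(\omega).$$

*The term $I_2$.* If $o$ is an isolated target, then $\mathbb E[s_oI_2\mid\mathcal F]\le\sum_xf(x,o)/(1-\eta)$. By (8) and Markov's inequality,
$$\mathbb P(v_o\ge v_*,\ I_2>\eta J_o)\le o(\omega)+o(L/\rho^2)=o(\omega).$$

*The term $I_3$.* Given $\Phi$, whether a cell $x\ne o$ is loud is independent of $v_o$, by Remark 1. The conditional Markov inequality and (A4) give
$$\mathbb P(v_o>0,\ I_3>\eta J_0)\le\omega\omega_1\int\min\Big(1,\frac{2^{1+\alpha}}{\eta J_0|z|^\alpha}\Big)dz=O(\omega\omega_1J_0^{-\delta})=o(\omega).$$

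Finally, $J_o\ge J_0$ and $\mathbb P(0<v_o<v_*)\le\omega\,\mathbb E\,m(V_o,(0,v_*))$. Letting $v_*\to0$ completes the proof. ∎

### D. Proof of Proposition 1

(a) Under a cross-blind policy, consider the cross gains into $o$ on the subchannel of UE $k$, using subchannel 1 if $k$ is unscheduled. They are independent unit exponentials, independent of the locations, direct gains and schedule. Let $h'$ be the one from the cell attaining $\bar d_{(1)}$.

Given the locations and $h'$, UE $k$ is decoded with probability at most $\min(1/G,e^{-AD_k^\alpha})$, where $A=\theta h'\bar d_{(1)}^{-\alpha}$. By Jensen's inequality,
$$\int\min(1/G,e^{-A|z|^\alpha})\,dz=\pi\int_0^{1/G}\Big(\frac{\log(1/t)}A\Big)^\delta dt\le\frac\pi G\Big(\frac{L+1}A\Big)^\delta.$$
Divide by $|V_o|$ and take expectations, using Lemma 2 and $\mathbb E(h')^{-\delta}<\infty$.

(b) Under any policy, cell $x$ contributes at least $\bar d_x^{-\alpha}$ times the least of its $K$ gains into $o$. These minima are independent exponentials of mean $1/K$. Hence, in any round,
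$$\mathbb P(k\text{ is decoded}\mid\text{locations})\le e^{-\Lambda(\theta D_k^\alpha/K)}.\tag{9}$$
For a fair policy, the same probability is also at most $1/G$. A weighted geometric mean of the two bounds is
$$G^{-1+1/n}e^{-\Lambda(\theta D_k^\alpha/K)/n}\le G^{-1+1/n}\Big(1+\frac{\theta D_k^\alpha}{K\bar d_{(n)}^\alpha}\Big)^{-1}.$$
Integrating over the UE's position with (1) gives
$$G\mathcal U\le\delta b\,G^{1/n}(K/\theta)^\delta\,\mathbb E[\bar d_{(n)}^2/|V_o|].$$

(c) Take $\eta=1/2$ in Lemma 2. Choose $r,C>0$ with $\mathbb P(D<r\text{ or }\Delta>C)\le(1-\varepsilon)/2$. By (9), a typical UE is heard within $T$ rounds with probability at most
$$(1-\varepsilon)/2+T\exp\big(C-br^2(\theta/K)^\delta/2\big).$$
This proves the bound on $T^*$. For a cross-blind policy, the independence noted in (a) gives (9) with $\theta$ in place of $\theta/K$, and the same argument applies. ∎

### E. Proof of Theorem 1

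*Converse.* If $G\mathcal U\to1$ along a sequence of fair policies, then $\mathbb E[R^2;h>\theta R^\alpha I]\to\mathbb ED^2$. Thus (5) forces $\tau b\,\mathbb ED^2\le1$.

*Construction.* Here and below, unless stated otherwise, we choose a gain level $H$ and a radius $r$ and run Algorithm 1 with
$$J_0=\frac{H}{(1+5\eta)\theta r^\alpha}.\tag{10}$$
A target then decodes whenever $h>H$, $R\le rv_o$ and $I\le(1+5\eta)J_o$.

Fix $r>0$, an integer $n$, and a small $\zeta>0$. Sort the UEs by distance into the rings $((i-1)r/n,ir/n]$, $1\le i\le n$, and one outer ring. The AP selects the ring of a uniformly random UE. Its pool consists of the $\lceil G^{1-\delta}\rceil$ UEs of that ring with the largest direct gains, or the whole ring if it has fewer. It sets $v=i/n$ for ring $i$ and $v=0$ for the outer ring. By symmetry, this is fair.

Take $H=(\delta-\zeta)L$, $B=(1-\delta)L-2\log L$ and $\omega=1$. Let $m$ be the law of $v$ given the cell, restricted to $(0,1]$. Then $J_0\asymp L^{-1/q}$, so (A1) and (A3) hold. Given the locations, the selected ring has fewer than $G^{1-\delta}$ UEs with probability at most $(n+1)G^{-\delta}$. With Remark 1, this gives (A4).

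The limit in (A2) is at most
$$(1+q\eta)\Big(\frac{(1+5\eta)\delta}{\delta-\zeta}\Big)^q(\tau b)^{1+q}\,\mathbb E(D+r/n)^p.$$
By hypothesis $(\tau b)^{1+q}\mathbb ED^p<1$. So (A2) holds for large $n$ and small $\eta,\zeta$.

With probability at least $1-(n+1)/L$, the selected ring has at least $G/L$ UEs. The number of their direct gains above $H$ is then binomial with mean at least $G^{1-\delta+\zeta}/L$. Hence the whole pool has gains above $H$ with probability tending to one. Lemma 4 gives $G\mathcal U\ge F(r)-o(1)$, and $r$ is arbitrary. ∎

### F. Proof of Theorem 2

Define $r_*$ by $\chi(\theta/L)^qM(r_*)=L$. Then $r_*\to0$. By (3), $F(r_*)$ is asymptotic to the right side of (6).

*Converse.* For $r,H>0$, put
$$w(t)=\min(t/r,1)^p,\qquad J(t)=\frac H{\theta\min(t,r)^\alpha}.$$
From (4) and the definition of $M$,
$$\mathbb E[w(R);I\le J(R)]\le(1+o(1))\frac{LH^q}{\chi\theta^qr^p},\qquad\mathbb E[1-w(D)]=F(r)-\frac{M(r)}{r^p}.\tag{11}$$

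Take $r=r_*$ and $H=L+\sqrt L$. The probability that some UE $k$ of $o$ has direct gain above $H\max(1,D_k/r)^\alpha$ is at most
$$K\nu\int e^{-H\max(1,|z|/r)^\alpha}dz\le CKe^{-H}r^2=o(r^2).$$
Outside this event, decoding implies $I\le J(R)$. The first bound in (11) is now $(1+o(1))M(r)/r^p$. For a fair policy $R$ has the law of $D$, so
$$G\mathcal U\le\mathbb E[w(R);I\le J(R)]+\mathbb E[1-w(R)]+o(r^2)\le(1+o(1))F(r_*).$$
For $a\ge2+q$, the required upper bound is Proposition 1(b).

*Construction for $a<2+q$.* Fix $\zeta\in(0,1)$ and $A\ge1$. Put $r=(1-\zeta)r_*$, $H=L-\log2$ and $B=L-3\log L$.

Call a UE of $x$ *near* if it is within distance $r$ of $x$, provided that $|V_x|\ge1/A$ and the group has at most $G/2$ such UEs. Let $n$ be the number of near UEs. For $n\ge1$, define $H_n$ by $(1-e^{-H_n})^n=1-n/G$. Then
$$e^{-H_n}\le-\tfrac1n\log(1-n/G)\le2/G,$$
so $H_n\ge H$.

If the largest direct gain of a near UE exceeds $H_n$, that UE alone forms the pool, and $v$ is its distance divided by $r$. Otherwise the pool consists of the $G-n$ UEs that are not near, and $v=0$. Given the locations, the first case has probability $n/G$. Every UE is thus scheduled with probability exactly $1/G$.

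It follows that the bound in (A1) holds with
$$\omega=A\pi r^2,\qquad m(V,dv)=\mathbf 1\{|V|\ge1/A\}\frac{2v\,dv}{A|V|}.$$
By (3), (10) and the definition of $r_*$, we have $\omega J_0^{-q}\asymp L$. The limit in (A2) is at most $(1+q\eta)(1+5\eta)^q(1-\zeta)^{p+2}$, which is below one for small $\eta$.

Next, $J_0=G^{-a/(2+q)+o(1)}$, so (A3) holds because $a<2+q$. Non-targets have pools of size at least $G/2$, so we may take $\omega_1=\omega+e^{-cL^2}$. Since $\omega\asymp LJ_0^q$ and $q>\delta$, (A4) holds.

By Lemma 4, $G\mathcal U\ge\mathbb P(v_o>0)-o(r^2)$. The probability on the right equals the probability that a given UE is near. Given $\Phi$ with $|V_o|\ge1/A$, the number of other UEs of its group within distance $r$ has mean at most $\omega G=o(G)$. Therefore
$$\mathbb P(v_o>0)\sim\pi r^2\,\mathbb E[|V_o|^{-1};|V_o|\ge1/A].$$
Letting $A\to\infty$ and $\zeta\to0$ proves (6).

*Construction for $a\ge2+q$.* Use the same pools and the same $B$, with $A=1$, but set $v=1$ at every target. In place of (10) and the previous radius, take
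$$J_0=G^{-1+\zeta},\qquad\omega=\pi r^2=\frac{LJ_0^q}{4\chi}.$$
Let $m$ be the unit mass at 1 and choose $\eta$ with $q\eta<1$. Conditions (A1)–(A4) hold as before. Hence $\mathbb P(v_o=1,I\le3J_0)\ge cr^2$.

The price no longer depends on the link length. So, given $\Phi$ and $v_o=1$, the scheduled UE is uniform on $V_o\cap\mathcal B_r$ and independent of $I$.

Put $r_1^\alpha=H/(3\theta J_0)$. Since $\delta(a-1)\ge q$, we have $r_1\le r$ for large $G$. By convexity, $|V_o\cap\mathcal B_{r_1}|\ge(r_1/r)^2|V_o\cap\mathcal B_r|$. A target with $R\le r_1$ and $I\le3J_0$ decodes. Thus
$$G\mathcal U\ge cr_1^2\ge c(G^{1-\zeta}/\theta)^\delta,$$
and $\zeta$ is arbitrary. ∎

### G. Proof of Theorem 3

Let $T_0$ be the right side of (7). Then $\log T_0\sim(1+aq)L$.

*Converse.* Let $\mathcal H$ be the event that a typical UE, at distance $D$, is heard within $T\le T_0$ rounds. Suppose that $\mathbb P(\mathcal H)\ge1-\varepsilon$. Use (11) with $r=r_\varepsilon$ and $H=\log T_0+\sqrt L$. First,
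$$\mathbb E[w(D);\mathcal H]\ge\mathbb P(\mathcal H)-\mathbb E[1-w(D)]\ge M(r)/r^p.$$

The UE has a direct gain above $H$ in one of the $T$ rounds with probability at most $Te^{-H}=o(1)$. A decoded packet with $h\le H$ has $I\le J(R)$. Sum the first bound in (11), which does not require fairness, over $T$ rounds and $N$ subchannels, and divide by $K$:
$$\mathbb E[w(D);\mathcal H]\le o(1)+(1+o(1))\frac TG\,\frac{LH^q}{\chi\theta^qr^p}=o(1)+(1+o(1))\frac T{T_0}\,\frac{M(r)}{r^p}.$$
The two displays give $T\ge(1-o(1))T_0$.

*Construction.* Fix $\zeta>0$ and put $T=\lceil(1+\zeta)T_0\rceil$, $H=\log(T/L)$ and $B=L-3\log L$. Choose $r>r_\varepsilon$ with $M(r)<(1+\zeta)M(r_\varepsilon)$.

Each UE within distance $r$ of its AP independently draws a uniform starting round in $\{1,\dots,T\}$. It makes a single request, in the first round from then on in which its direct gain exceeds $H$. It requests in any given round with probability at most $1/T$. It fails to request by round $T$ with probability
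$$\frac1T\sum_{j=1}^T(1-L/T)^j\le\frac1L.$$

If a group has exactly one request in a round, the requesting UE forms the pool and $v$ is its distance divided by $r$. Otherwise the whole group is the pool and $v=0$. A given request coincides with another with probability at most $G/T\to0$.

In every round, (A1) holds with $\omega=G/T$. Here $m(V,\cdot)$ is the law of $|z|/r$ for $z$ uniform on $V$, restricted to $(0,1]$. The limit in (A2) is
$$(1+q\eta)(1+5\eta)^q\,\frac{M(r)}{(1+\zeta)M(r_\varepsilon)},$$
which is below one for small $\eta$. Since $J_0=G^{-a+o(1)}$ and $a<1$, (A3) holds. Condition (A4) holds as in Appendix F.

For each $G$, take the round in which $\mathbb P(I>(1+5\eta)J_o)$ is largest, and apply Lemma 4 to this sequence. The expected number of lone requests of a group that are not decoded, over all $T$ rounds, is then $T\cdot o(G/T)=o(G)$.

A typical UE is therefore heard with probability at least $F(r)-o(1)$, which exceeds $1-\varepsilon$ for large $G$. Since $\zeta$ is arbitrary, (7) follows. ∎
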